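# Cross-Validated Estimation of Generalized Additive Models with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation is used to choose a separate number of knots for each of $p$ covariates in a generalized additive model. Both $p$ and the spline dimension may be of order $n/(\log n)^{10}$, so there can be exponentially many candidates. We assume a design density bounded above and below uniformly in $p$, a nondegenerate subexponential score, and components whose squared supremum norms have a bounded sum. For the normal and logit families no smoothness is needed: the selected loss is at most $1+\epsilon$ times the smallest loss, plus $O_p(p/n)$. The ratio of the two losses tends to one if the oracle risk is of larger order than $p/n$. When $p\to\infty$, no procedure can remove the term $p/n$ in general. Other quasi-exponential families, including the Poisson, are covered if the target is bounded, the response is subexponential, $p\log n=o(\sqrt n)$ and the oracle risk is $O(n^{-1/2})$.

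*Key words and phrases:* B-spline, quasi-exponential family, cross-validation, oracle inequality, growing dimension.

## 1. Introduction

Stone [18] showed that spline estimates of generalized additive models attain one-dimensional rates of convergence when the knots are matched to the smoothness. Burman [4] proved that cross-validation can do this matching. In his Theorem 3.4 the number $p$ of covariates is fixed, each covariate has at most $n^{1-\alpha}$ knots, and the target is not a spline. The loss of the selected estimate, divided by the smallest loss among the candidates, then tends to one in probability.

Additive models are of most use when $p$ is large. The candidates are then vectors $k=(k_1,\dots,k_p)$, and their number is exponential in $p$. The estimation error also need not be uniformly small, so the usual Newton–Raphson expansions are not available. We ask how many covariates cross-validation can handle.

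Let $R^*$ be the oracle risk defined in (2.2). Under the conditions of Section 2, we show that cross-validation is asymptotically optimal whenever $nR^*/p\to\infty$, and that in general the additional cost of selection is $O_p(p/n)$. For normal and logit models this holds with $p$ and the dimension up to order $n/(\log n)^{10}$. Families with unbounded curvature need the further restrictions of Condition 4(C). We also show that, when $p\to\infty$, no estimate can do better in general.

The closest later work is of two kinds.

For least squares, Navarro and Saumard [12] prove optimality of $V$-fold penalization with random design and dimension up to $n/(\log n)^2$. They require polynomially many models with strongly localized bases. This continues the fixed-design theory of Li [11] and Shibata [16]. Shibata allows exponentially many normal linear models, and our condition on $nR^*/p$ is the analogue of his summability condition.

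For likelihoods, Flynn, Hurvich and Simonoff [8] treat AIC under the condition $\sum_k(nR(k))^{-q}\to0$. Ding et al. [6] treat Takeuchi's criterion, assuming compact parameter sets and uniform laws of large numbers. Chen et al. [5] study multifold cross-validation for model averaging. In other directions, Feng and Simon [7] bound the cost of many tuning parameters under sample splitting, and Rad, Zhou and Maleki [13] bound the absolute error of leave-one-out risk estimates for penalized models. We know of no earlier proof of asymptotic optimality for leave-one-out likelihood cross-validation over exponentially many models of nearly linear dimension.

The main difficulty is to work without uniform consistency. We bound the criterion from below, for all candidates at once, by a variational inequality. An upper bound is needed at only one candidate, where it follows from unbiasedness.

Section 2 gives the conditions and Section 3 the theorems. Section 4 states the technical lemmas. The theorems are proved in Section 5 and the lemmas in Section 6.

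## 2. Quasi-Exponential Families and Additive Splines

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)\in[0,1]^p\times S$, where $S$ is an interval. Write $P$ for the law of $Z$ and $P_n$ for the empirical law. Both $p$ and $P$ may depend on $n$. The constants $c,C$, and those in the conditions, do not depend on $n$, $p$ or $k$. Integrals and the $L^2$ norm $\|\cdot\|$ refer to Lebesgue measure. We write "w.h.p." for "with probability tending to one". A variable $V$ is *subexponential* if $E(e^{|V|/C}\mid X)\le2$.

The negative log-likelihood is $\ell(y,u)=-yb_1(u)-b_2(u)$, with $b_1,b_2$ fixed. Primes denote derivatives in $u$. We write $\ell(a)$ for $\ell(Y,a(X))$ and $\ell_i(a)$ for its value at $Z_i$.

An additive function is $a=a_0+\sum_ja_j(x_j)$, with $a_j$ bounded and $\int a_j=0$. We assume that $P\ell(a)$ is minimized over additive functions at $f^*$. The true response function need not be additive. Put
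$$\xi=-\ell'(f^*),\qquad w=\ell''(f^*),\qquad \underline w=\min\{1,\min_{|t|\le1}\ell''(f^*+t)\},$$
$$\mathcal E(a)=P\{\ell(a)-\ell(f^*)\},\qquad \mathcal E_n(a)=P_n\{\ell(a)-\ell(f^*)\}.$$
Then $P\xi a=0$ for every additive $a$.

**Condition 1.** $b_1,b_2$ are three times continuously differentiable, and $\ell''>0$ on $S\times\mathbb R$.

**Condition 2.** $X$ has a density lying between positive constants $c_1$ and $c_2$.

**Condition 3.** (a) $f_0^{*2}+\sum_j\|f_j^*\|_\infty^2\le c_3^2$. (b) $\xi$ is subexponential. (c) For each $t$ there is $c(t)>0$ such that $E(\xi^2\mid X)\ge c(t)$ and $E(\underline w\mid X)\ge c(t)$ on $\{|f^*(X)|\le t\}$.

Part (a) holds if $f^*$ is bounded, since then $\sum_j\|f_j^*\|_\infty\le2\|f^*\|_\infty$. It also allows $p$ components of size $p^{-1/2}$.

Fix a degree $d\ge1$. Let $S_k$ be the space of additive functions whose $j$th component is a $C^{d-1}$ spline of degree $d$ on $k_j$ equal intervals. Its dimension is $\lambda_k=\sum_jk_j+p(d-1)+1$. The set of candidates is any nonrandom, nonempty set
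$$\mathcal K\subset\{k:\lambda_k\le N\},\qquad N=n/(\log n)^{10}.\tag{2.1}$$
Choose a basis $\psi_k$ of $S_k$ with $Pw\psi_k\psi_k^\top=I$, and let $J_k=P\xi^2\psi_k\psi_k^\top$. Define
$$\beta_k=\inf_{S_k}\mathcal E,\quad v_k=\frac{\operatorname{tr}J_k}{n},\quad R(k)=\beta_k+\frac{v_k}2,\quad R^*=R(k^*)=\min_{\mathcal K}R(k).\tag{2.2}$$

**Condition 4.** One of the following holds.

(A) $\ell',\ell'',\ell'''$ are bounded on $S\times\mathbb R$.

(B) $\ell'',\ell'''$ are bounded, and $\inf_uE\{\ell''(Y,u)\mid X\}\ge c(t)$ on $\{|f^*(X)|\le t\}$ for each $t$.

(C) $\|f^*\|_\infty\le C$, $Y$ is subexponential, $p\log n=o(\sqrt n)$, and $R^*=O(n^{-1/2})$.

**Example 1.** The binomial-logit family satisfies (A).

**Example 2.** Normal regression satisfies (B). So does the binomial-probit family, if the success probability stays away from 0 and 1 where $f^*$ is bounded.

**Example 3.** The Poisson family is treated under (C). For fixed $p$, the bound on $R^*$ holds if the components have bounded variation and some candidate has all $k_j$ of order $\sqrt n$.

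## 3. Cross-Validated Estimates and the Main Results

Let $\hat s_k$ minimize $P_n\ell(a)$ over $S_k$, and let $\hat s_{ki}$ be the same estimate computed without $Z_i$. Put
$$L(k)=\mathcal E(\hat s_k),\qquad CV(k)=n^{-1}\sum_i\{\ell_i(\hat s_{ki})-\ell_i(f^*)\}.$$
The one-step approximation of [4] is
$$CV^{(1)}(k)=\mathcal E_n(\hat s_k)+n^{-1}\operatorname{tr}(\tilde I_k^{-1}\tilde J_k),$$
where $\tilde I_k=P_n\ell''(\hat s_k)\psi_k\psi_k^\top$ and $\tilde J_k=P_n\ell'(\hat s_k)^2\psi_k\psi_k^\top$. This is a form of Takeuchi's criterion; see [19]. Ties are broken measurably. A quantity is $+\infty$ if a minimizer or inverse in its definition does not exist.

Let $\hat k$ and $\hat k^{(1)}$ minimize the two criteria over $\mathcal K$. They depend only on the data, because the terms in $f^*$ are free of $k$ and the trace is free of the basis.

**Theorem 3.1.** *Assume Conditions 1–4 and (2.1). For every $\epsilon>0$,*
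$$L(\hat k)\le(1+\epsilon)\min_{\mathcal K}L(k)+O_p(p/n).\tag{3.1}$$
*If $nR^*/p\to\infty$, then $L(\hat k)/\min_{\mathcal K}L(k)\to1$ and $L(\hat k)/R^*\to1$ in probability.*

**Theorem 3.2.** *Assume Conditions 1–4 and (2.1). If $nR^*/p\to\infty$ and $R^*\max_jk_j^*\to0$, then $L(\hat k^{(1)})/\min_{\mathcal K}L(k)\to1$ in probability.*

The next result shows that the remainder in (3.1) cannot be replaced by $o_p(p/n)$, and that the condition on $nR^*/p$ cannot be dropped.

**Theorem 3.3.** *Let $p\to\infty$, and let $\mathcal K$ satisfy (2.1) and contain $\{1,2\}^p$. For any sequence of estimates $\bar f$ there are normal regression models satisfying Conditions 1–4, with $R^*\asymp p/n$, such that w.h.p.*
$$\mathcal E(\bar f)\ge\min_{\mathcal K}L(k)+\frac p{20n},\qquad \min_{\mathcal K}L(k)\le\frac{(d+1)p}{2n}.$$

*Remarks.* 1. Let $p$ and $P$ be fixed, with $f^*$ in no $S_k$. Each $\beta_k$ is then positive, and only finitely many $k$ have $\lambda_k$ below a given bound. Hence $nR^*\to\infty$. In cases (A) and (B) we thus recover Theorem 3.4 of [4], with $n^{1-\alpha}$ raised to $n/(\log n)^{10}$. Here the moment condition of [4] is read uniformly in $x$, and Condition 3(c) makes explicit the variance bound used in its (5.1).

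2. Let $f^*=p^{-1/2}\sum_j\phi(x_j)$, where $\phi$ is bounded and centered. Suppose its distance $\Delta_m$ from the splines on $m$ intervals is positive for every $m$. Lemmas 4.1 and 4.2 give
$$nR^*/p\ge c\min_m\{(n/p)\Delta_m^2+m\}\to\infty.$$
So in cases (A) and (B) cross-validation is asymptotically optimal for every $p$ allowed by (2.1).

3. Our results have some limits. Case (C) omits very rough targets, which [4] admits for fixed $p$. Condition 2, with constants free of $p$, permits only weak dependence among many covariates. We do not treat the two-step approximation of [4], and we have not tried to reduce the exponent 10.

## 4. Technical Results

We use symmetrization, contraction, Gaussian comparison and Dudley's entropy bound in their textbook forms [3, 10]. We also need four other known facts.

**(I)** (Bernstein; see [3].) Suppose $P|\phi_l|^j\le j!\,\sigma^2B^{j-2}$ for $j\ge2$ and $l\le m$, and let $x\ge\log2m$. Then $\max_l|(P_n-P)\phi_l|$ has $L^2$ norm at most $C(\sigma\sqrt{x/n}+Bx/n)$. It exceeds this bound with probability at most $e^{-x}$.

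**(II)** (See [3].) If $F_1,\dots,F_m$ are $B$-Lipschitz functions of a standard normal vector, then $E\max F_l\le\max EF_l+B\sqrt{2\log m}$.

**(III)** ([1]; [2, Theorem 12.8].) Consider a class of functions bounded by $B\ge\epsilon$, with fat-shattering dimension at most $m$ at scale $\epsilon/4$. On any $n$ points, its $\epsilon$-entropy in the maximum norm is at most $C(1+m)\log^2(2nB/\epsilon)$.

**(IV)** ([15, Theorem 4.41].) Let $B_{mt}$ be the normalized B-splines on $m$ equal intervals, with supports $I_{mt}$. There is a projection $Q_m\phi=\sum_t\mu_{mt}(\phi)B_{mt}$ onto their span with $|\mu_{mt}(\phi)|\le Cm\int_{I_{mt}}|\phi|$.

By (IV) and Cauchy–Schwarz, the coefficient vectors $\theta_j$ of the components of $h\in S_k$ satisfy
$$\|h\|_\infty\le|h_0|+\sum_j|\theta_j|\le C\sqrt{\lambda_k}\,\|h\|.\tag{4.1}$$

Throughout, $\bar r=\bar r_n$ is a bounded sequence such that
$$\bar r\ge R^*,\qquad n\bar r/p\to\infty,\qquad\text{and in case (C), }\bar r=O(n^{-1/2}).\tag{4.2}$$
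Put $r_k=R(k)+\bar r$. As in [4], the symbols $o_p$ and $O_p$ are uniform in $k\in\mathcal K$.

Let $\rho(t)=\ell(f^*+t)-\ell(f^*)+\xi t$, a function of $Z$ and $t$. In case (C) only, we fix $M\ge1$ and replace $\rho$ outside $[-M,M]$ by its tangent lines at $\pm M$. Let $H(t)=\min(t^2,|t|)$. There is a subexponential $W\ge1$, constant in cases (A) and (B), such that
$$0\le\rho''\le W,\qquad|\rho''(t)-w|\le W|t|,\qquad\rho(t)\ge\underline wH(t)/2,$$
and $|\rho'|\le W$ in cases (A) and (C). Define
$$\zeta(a)=P_n\xi(a-f^*),\qquad\mathcal E^\circ(a)=P\rho(a-f^*),\qquad\mathcal E_n^\circ(a)=P_n\rho(a-f^*)-\zeta(a),$$
and put $\beta_k^\circ=\inf_{S_k}\mathcal E^\circ$ and $R^\circ(k)=\beta_k^\circ+v_k/2$. Each circled quantity is at most the uncircled one, with equality in cases (A) and (B).

The first lemma is a localized form of an inequality of Johnson and Schechtman [9].

**Lemma 4.1.** *Let $\Omega=\{|f^*|\le8c_3\}$. For additive $h$,*
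$$\int_\Omega H(h)\ge c\min\Big\{1,\;H(h_0)+\sum_j\int H(h_j)\Big\}.$$
*Each of $P\underline wh^2$, $Pwh^2$ and $P\xi^2h^2$ is of order $\|h\|^2$. Hence $v_k\asymp\lambda_k/n$, $\|J_k\|\le C$ and $|\psi_k(x)|^2\le C\lambda_k$.*

Put $e_{jm}=Q_mf_j^*-f_j^*-\int Q_mf_j^*$ and $e_k=\sum_je_{jk_j}$, so that $f^*+e_k\in S_k$. Let $\mathcal D$ be the set of functions $mB_{mt}(x_j)$ with $m\le N$ and $j\le p$, and let $\mathcal C$ be its absolutely convex hull.

**Lemma 4.2.** (a) *Let $a\in S_k$ and $\mathcal E^\circ(a)\le r\le A$. Then $\|e_k\|^2\le Cr$. There are numbers $\theta_{jt}$ with $\sum_{|\theta_{jt}|>1}|\theta_{jt}|/k_j\le Cr$ such that, for every $T\ge1$,*
$$a-f^*=e_k+h_T+q_T,\qquad q_T=\sum_{|\theta_{jt}|>T}\theta_{jt}B_{k_jt}(x_j),\qquad h_T\in S_k,\quad\|h_T\|^2\le CTr.$$
*In particular $q_T\in Cr\,\mathcal C$ and $\|q_T\|_\infty\le C\lambda_kr$. In case (B) we may take $q_T=0$. Here $C$ may depend on $A$.*

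(b) $c\|e_k\|^2\le\beta_k^\circ\le\beta_k\le C\|e_k\|^2\le C$.

(c) $P(We_k^2)^m\le m!\,C^m\|e_k\|^2$ *for* $m\ge1$.

*The constants in* (a) *and* (b) *do not depend on $M$.*

Let $\mathcal H$ be the union over $\mathcal K$ of the unit balls of $S_k$. The next lemma uses the method of Rudelson and Vershynin [14] and of Srebro, Sridharan and Tewari [17].

**Lemma 4.3.** (a) *Let $\phi(z,\cdot)$ be absolutely continuous, with $\phi(z,0)=0$ and $|\partial_t\phi|\le V(z)|t|$. Then*
$$E\sup_{h\in s\mathcal H}|(P_n-P)\phi(Z,h(X))|\le Cs^2(\log n)^{-5/2}(E\max_iV_i^2)^{1/2}.$$
(b) *If $V$ is a product of two subexponential variables, then $E\sup_{\mathcal H}|(P_n-P)Vh^2|\to0$. Thus $\Gamma=\sup_{\mathcal H}P_n(W^2+\xi^2)h^2$ has bounded mean and is at most $C$ w.h.p. The matrices $\hat I_k=P_nw\psi_k\psi_k^\top$ and $\hat J_k=P_n\xi^2\psi_k\psi_k^\top$ satisfy $\|\hat I_k-I\|+\|\hat J_k-J_k\|=o_p(1)$.*

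(c) *For subexponential $V$, $\max_{\phi\in\mathcal D}|(P_n-P)V\phi|$ has $L^2$ norm $O((\log n)^{-4})$.*

**Lemma 4.4.** *For each $A$, uniformly over $a\in S_k$ with $\mathcal E^\circ(a)\le Ar_k$,*
$$(P_n-P)\rho(a-f^*)=o_p(r_k),\qquad P_nH(a-f^*)=O_p(r_k).$$

Let $u_k=\psi_k^\top P_n\xi\psi_k$, so that $P_n\xi h=Pwu_kh$ for $h\in S_k$.

**Lemma 4.5.** (a) $Pwu_k^2=v_k+o_p(r_k)$.

(b) *$Pwu_ke_k$, $P_n\xi e_k$ and, for each $\eta>0$, $\|(|u_k|-\eta)_+\|^2$ are $o_p(r_k)$.*

(c) $\|u_k\|_\infty=O_p(\sqrt{v_kp\log n})$.

Let $\mathcal A_k=\{a\in S_k:\mathcal E^\circ(a)\le8r_k\}$. It is convex, and compact by Lemma 4.2.

**Lemma 4.6.** (a) *W.h.p., for all $k$, $\mathcal E_n^\circ\ge3r_k/2$ on $S_k$ outside the interior of $\mathcal A_k$.*

(b) *W.h.p. $\mathcal E_n^\circ$ attains its minimum on every $S_k$, and $\min_{S_k}\mathcal E_n^\circ=\beta_k^\circ-v_k/2+o_p(r_k)$.*

(c) *If random $a_k\in S_k$ satisfy $\mathcal E_n^\circ(a_k)\le\min_{S_k}\mathcal E_n^\circ+o_p(r_k)$, then $\mathcal E^\circ(a_k)=R^\circ(k)+o_p(r_k)$.*

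**Lemma 4.7.** *Both $CV(k)$ and $CV^{(1)}(k)$ are at least $R^\circ(k)-o_p(r_k)$.*

## 5. Proofs of the Main Results

*Proof of Theorem 3.1.* We show that, for every sequence satisfying (4.2),
$$\min_{\mathcal K}L(k)=R^*+o_p(\bar r),\qquad L(\hat k)=R^*+o_p(\bar r).\tag{5.1}$$
Taking $\bar r=R^*$ gives the second assertion. Taking $\bar r=R^*+\omega_np/n$ shows that (3.1) holds w.h.p. with remainder $\omega_np/n$, for every $\omega_n$ tending to infinity slowly enough. This implies (3.1).

*Step 1: the oracle loss.* In cases (A) and (B), call every $k$ *regular*. In case (C), put $t=C_1n^{-1/2}\ge\bar r$. We claim that for some constant $A$,
$$\text{w.h.p. no }k\text{ has both }L(k)\le t\text{ and }v_k\ge At.\tag{5.2}$$
To prove this, use the lemmas with $M=1$, and suppose that $L(k)\le t$ and $v_k\ge t$. Then $r_k\le3v_k$, so w.h.p. $\nu^2=Pwu_k^2\ge v_k/2$. Also $\|e_k\|^2\le Ct$.

There are at most $n^p$ candidates, and $p\log n=o(nt)$. So (I) with $x=nt$ shows that w.h.p. all such $k$ satisfy
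$$|P_n\xi e_k|+P_n(1+|Y|)e_k^2\le Ct.$$
Lemmas 4.2(a) and 4.3(c) now give
$$\mathcal E_n(\hat s_k)\ge-\zeta(\hat s_k)\ge-Ct-C_2\nu\sqrt t.$$
Take $a=f^*+e_k+(C_2+1)\sqrt t\,u_k/\nu$. Its last term is uniformly $o_p(1)$ by Lemma 4.5(c), so $a$ is bounded. By Lemma 4.3(b),
$$\mathcal E_n(a)\le Ct-(C_2+1)\nu\sqrt t.$$
Since $\mathcal E_n(\hat s_k)\le\mathcal E_n(a)$, we get $\nu\le C\sqrt t$. This proves (5.2).

In case (C), call $k$ regular if $R(k)\le A't$. Choose $A'\ge A+1$ so large that $R^\circ(k)\le2t$ implies regularity for every $M$; this is possible by Lemma 4.2(b). For regular $k$ we have $\lambda_kr_k\le C$. By Lemma 4.2(a) and (4.1), $\|a-f^*\|_\infty$ is then bounded on $\mathcal A_k$ by a constant free of $M$. Fix $M$ larger than this constant.

In all cases, for regular $k$, circled and uncircled functions agree on $\mathcal A_k$. Lemma 4.6 therefore gives $R^\circ(k)=R(k)$ and
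$$L(k)=R(k)+o_p(r_k),\qquad\mathcal E_n(\hat s_k)=\beta_k-v_k/2+o_p(r_k).\tag{5.3}$$
An irregular $k$ has $\beta_k>t$ or $v_k>At$, so w.h.p. all such $k$ have $L(k)>t\ge R^*$. Since $k^*$ is regular, the first part of (5.1) follows.

*Step 2: the criterion at $k=k^*$.* Here $\bar r\le r_k\le2\bar r$. For $a\in\mathcal A_k$ write $a-f^*=e_k+h+q$, as in Lemma 4.2 with $T=1$. Then $\ell_i(a)$ differs from a quantity free of $a$ by at most the value at $Z_i$ of
$$|\xi|(|h|+|q|)+W(|e_k||h|+h^2+|q|).$$
The sample maxima of $|\xi|$, $W$ and $|e_k|$ are $O_p(\log n)$. Also $\|h\|_\infty^2+\|q\|_\infty\le C\lambda_k\bar r$ and $\lambda_k\le\min(N,Cn\bar r)$. After division by $n$, the bound is thus
$$O_p\{(\log n)^2(n^{-1/2}+N/n)\,\bar r\}=o_p(\bar r).$$
So deleting one observation changes $\mathcal E_n$ on $\mathcal A_k$ by a constant plus $o_p(\bar r)$, uniformly in $i$. By Lemma 4.6 and convexity, w.h.p. all $\hat s_{ki}$ exist and lie in $\mathcal A_k$, and
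$$\max_i|\mathcal E(\hat s_{ki})-R^*|=o_p(\bar r).$$

Let $\tilde s_i$ minimize $\sum_{m\ne i}\ell_m$ over $\mathcal A_k$, with $\tilde s_i=\hat s_{ki}$ whenever the latter lies in $\mathcal A_k$. Put $T=n^{-1}\sum_i\{\ell_i(\tilde s_i)-\ell_i(f^*)\}$. Then $T=CV(k^*)$ w.h.p. Since $\tilde s_i$ is independent of $Z_i$ and $0\le\mathcal E(\tilde s_i)\le16\bar r$, bounded convergence gives
$$ET=R^*+o(\bar r).$$

Let $\tilde s$ minimize $\mathcal E_n$ over $\mathcal A_k$. The two minimizing properties imply $\ell_i(\tilde s_i)\ge\ell_i(\tilde s)$. Hence
$$T\ge-\sup_{\mathcal A_k}|\zeta|\ge-|P_n\xi e_k|-C\sqrt{\bar r}\,\|u_k\|-C\bar r\max_{\mathcal D}|P_n\xi\phi|.$$
The right side has $L^2$ norm $O(\bar r)$. Thus $(T-R^*)_-/\bar r$ is uniformly integrable, and by Lemma 4.7 it tends to zero in probability. It follows that $E(T-R^*)_+=o(\bar r)$, and so
$$CV(k^*)\le R^*+o_p(\bar r).\tag{5.4}$$

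*Step 3: the selected candidate.* Lemma 4.7 and (5.4) give $R^\circ(\hat k)\le R^*+o_p(r_{\hat k})$. Since $r_k\le CR^\circ(k)+\bar r$, we obtain $R^\circ(\hat k)\le R^*+o_p(\bar r)$. Thus $\hat k$ is regular w.h.p., and (5.3) completes the proof of (5.1). ∎

*Proof of Theorem 3.2.* Take $\bar r=R^*$ and $k=k^*$. By Steps 1 and 3, it suffices to show that $\operatorname{tr}(\tilde I_k^{-1}\tilde J_k)=\operatorname{tr}J_k+o_p(\lambda_k)$.

Let $g=\hat s_k-f^*$ and $\kappa=\min(1,|g|)$. Lemma 4.4 gives $P_n\kappa^2=O_p(\bar r)=o_p(1)$. We have $|\ell''(\hat s_k)-w|\le W\kappa$. Also $P_n\rho'(g)^2=o_p(1)$: use $\rho'^2\le2W\rho$ in case (B), and $|\rho'(g)|\le W\kappa$ otherwise. Since $|\psi_k|^2\le C\lambda_k$, Lemma 4.3(b) shows that $\tilde I_k-I$ and $\tilde J_k-J_k$ have trace norm $o_p(\lambda_k)$. It remains to prove that $\|\tilde I_k^{-1}\|=O_p(1)$.

Let $\bar k=\max_jk_j$, and take $h\in S_k$ with $\|h\|=1$. Independence of the components under Lebesgue measure, with (IV), gives $Ph^4\le C\bar k$. By Lemma 4.1, $P\underline w\min(h^2,D\bar k)\ge c$ for a large constant $D$. Lemma 4.3(a) then gives, uniformly in $h$,
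$$P_n\ell''(\hat s_k)h^2\ge P_n\underline w\min(h^2,D\bar k)-D\bar kP_n\kappa^2\ge c-o_p(1).\qquad∎$$

*Proof of Theorem 3.3.* Let $X$ be uniform and $Y=f^*(X)+\varepsilon$, with $\varepsilon$ independent standard normal. Then $\mathcal E(a)=\|a-f^*\|^2/2$. Take an orthonormal basis $\psi$ of $S_{(2,\dots,2)}$ consisting of the constant, $dp$ univariate polynomials, and one further function $\varphi_j(x_j)$ for each $j$. For $k\in\{1,2\}^p$, the space $S_k$ omits exactly those $\varphi_j$ with $k_j=1$.

Put $f^*=\theta^\top\psi$. Give $\theta$ independent centered normal coordinates, with variance $1/n$ for the $\varphi_j$ and $A/n$ for the others, where $A=100d$. By Lemma 4.3(b), $\hat I=P_n\psi\psi^\top$ satisfies $\|\hat I-I\|=o_p(1)$.

The posterior law of $\theta$ is normal. Anderson's inequality, which says that a centered normal law gives most mass to the ball centered at zero, shows that for each $\eta>0$, w.h.p.
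$$2\mathcal E(\bar f)\ge\frac pn\Big\{\frac{dA}{A+1}+\frac12-\eta\Big\}.$$

Write $P_n\varepsilon\psi=\hat I^{1/2}z/\sqrt n$, with $z$ standard normal and independent of $\theta$. Uniformly over submodels, the error in the fitted coefficients is the corresponding subvector of $z/\sqrt n$, up to a vector of length $o_p(\sqrt{p/n})$. Keep $\varphi_j$ exactly when its coordinates satisfy $z_j^2\le n\theta_j^2$. The smaller of two independent $\chi_1^2$ variables has mean $1-2/\pi$, so
$$2\min_{\mathcal K}L(k)\le\frac pn\{d+1-2/\pi+o_p(1)\}.$$
Since $2/\pi-1/2-d/(A+1)>1/10$, both asserted inequalities hold w.h.p. under the joint law. So does $|\theta|^2\le Cp/n$. Hence there are nonrandom $\theta$ obeying this bound for which both inequalities hold w.h.p. These models satisfy Conditions 1–4, and $R^*\asymp p/n$. ∎

## 6. Proofs of the Results in Section 4

We use that $H(s+t)\le4H(s)+4H(t)$, and that $H$ is comparable to the convex function $\sqrt{1+t^2}-1$. Jensen's inequality therefore applies to $H$ up to a constant.

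*Proof of Lemma 4.1.* Let $U,U'$ be independent and uniform on the cube. Use independent signs $\sigma_j$ to choose the $j$th coordinate from $U$ or $U'$. At the resulting uniform point,
$$h=\bar h+\sum_j\sigma_jd_j,\qquad f^*=\bar f+\sum_j\sigma_jd_j^*.$$
Here bars denote averages over $U$ and $U'$, $d_j=\{h_j(U_j)-h_j(U_j')\}/2$, and $\sum d_j^{*2}\le c_3^2$. Put $T=\sum d_j^2$.

Given $U,U'$, the Paley–Zygmund inequality gives $h^2\ge T/4$ with probability at least $3/16$. Chebyshev's inequality gives $|f^*-\bar f|>4c_3$ with probability at most $1/16$. Hence
$$\int_\Omega H(h)\ge\tfrac1{32}E\,H(\sqrt T)\,1\{|\bar f|\le4c_3\}.\tag{6.1}$$

The event $|\bar f|\le2c_3$ has probability at least $3/4$. If its intersection with $\{T>1\}$ has probability at least $1/4$, we are done. Otherwise each event
$$A_j=\{T-d_j^2\le1,\ |\bar f-\bar f_j|\le3c_3\}$$
has probability at least $1/2$. It is independent of $d_j$ and implies $|\bar f|\le4c_3$. Since $H(\sqrt T)=\sum_jd_j^2/\max(1,\sqrt T)$, the integrand in (6.1) is at least $2^{-1/2}\sum_jH(d_j)1_{A_j}$. Jensen's inequality now gives $\int_\Omega H(h)\ge c\sum_j\int H(h_j)$.

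To include $h_0$, split each $h_j$ according as $|h_j|\le1$ or not, and center both pieces. Bounding the first sum in $L^2$ and the second in $L^1$ gives $\int H(h-h_0)\le C\sum_j\int H(h_j)$. As $\Omega$ has measure at least $1/2$, we get $H(h_0)\le C\int_\Omega H(h)$.

Applying the inequality to $\tau h$, with $\tau$ small, gives $\int_\Omega h^2\ge c\|h\|^2$. The remaining assertions follow from Conditions 2 and 3 and (4.1). ∎

*Proof of Lemma 4.2.* (a) Let $g=a-f^*$. For $\tau\le1$, convexity gives $c\int_\Omega H(\tau g)\le\tau r$. Choose $\tau$, depending on $A$, so small that the minimum in Lemma 4.1 cannot equal 1. Then
$$H(g_0)+\sum_j\int H(g_j)\le Cr.$$
Put $\theta_{jt}=\mu_{k_jt}(g_j)$. By (IV) and Jensen's inequality,
$$\sum_j\int H(Q_{k_j}g_j)\le C\sum_{j,t}H(\theta_{jt})/k_j\le Cr.$$
The functions $g_j-Q_{k_j}g_j=Q_{k_j}f_j^*-f_j^*$ are uniformly bounded, so $\|e_k\|^2\le Cr$. Moreover,
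$$g-e_k=g_0+\sum_j\Big(Q_{k_j}g_j-\int Q_{k_j}g_j\Big).$$
After $q_T$ is removed, the remainder has mean $g_0-\int q_T=O(\sqrt r)$. Its variance is at most $C\sum_{|\theta_{jt}|\le T}\theta_{jt}^2/k_j\le CTr$. In case (B) we have $\mathcal E(a)\ge c\int_\Omega g^2\ge c\|g\|^2$, so we can take $h_T=g-e_k$.

(b) Taylor's formula gives $\mathcal E(f^*+e_k)\le C\|e_k\|^2\le C$. In case (C) this uses $\|e_k\|_\infty\le C\sum_j\|f_j^*\|_\infty\le C$. The lower bound follows from (a).

(c) Case (C) is immediate, since $e_k$ is bounded. Otherwise $W$ is constant. Let $K(t)=\log\int e^{te_k}$. Since $\sum_j\|e_{jk_j}\|_\infty^2\le C$, Hoeffding's lemma gives $K(t)\le Ct^2$, and Taylor's formula gives $K(t)\le t^2e^{C|t|}\|e_k\|^2$. Thus
$$\int e^{te_k}-1\le K(t)e^{K(t)}\le\|e_k\|^2t^2e^{C|t|+Ct^2}.$$
Average over $t\sim N(0,2\tau)$ with $\tau$ small. This gives $\int(e^{\tau e_k^2}-1)\le C\|e_k\|^2$, which implies (c). ∎

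*Proof of Lemma 4.3.* (a) Let $\mathbf B_l$ be the vector of B-splines on $l$ intervals, so that $|\mathbf B_l|\le1$. If $\mathcal H$ shatters $x_1,\dots,x_m$ at scale $\epsilon$, then (4.1) and the bounded differences inequality give
$$m\epsilon\le E\sup_{\mathcal H}\sum_i\sigma_ih(x_i)\le\sqrt m+C\sqrt N\,E\max_{j\le p,\,l\le N}\Big|\sum_i\sigma_i\mathbf B_l(x_{ij})\Big|\le C\sqrt{Nm\log n}.$$
By (III), the maximum-norm entropy of $\mathcal H$ on the sample is at most $CN\epsilon^{-2}(\log n)^3$ for $n^{-1}\le\epsilon\le C\sqrt N$.

Let $\Gamma_0=\sup_{\mathcal H}P_nh^2$. For $h,h'\in\mathcal H$, the $L^2(P_n)$ distance between $\phi(sh)$ and $\phi(sh')$ is at most
$$2s^2\,\Gamma_0^{1/2}\max_iV_i\,\max_i|h(X_i)-h'(X_i)|.$$
Symmetrization and Dudley's bound, truncated at $1/n$, bound the required expectation by
$$Cs^2\sqrt{N/n}\,(\log n)^{5/2}\,E(\Gamma_0^{1/2}\max_iV_i).$$
Taking $\phi=t^2$ shows that $E\Gamma_0\le C+C(E\Gamma_0)^{1/2}$, so $E\Gamma_0\le C$. Cauchy–Schwarz and (2.1) finish the proof.

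(b) Apply (a), noting that $(E\max V_i^2)^{1/2}\le C(\log n)^2$.

(c) Apply (I), with $\sigma^2$ and $B$ of order $N$ and $\#\mathcal D\le Cn^3$. ∎

The next two proofs divide $\mathcal K$ into shells $\mathcal K(r)=\{k:r/2<r_k\le r\}$, with $r=2^l\bar r$ and $l\ge1$. Only $O(\log n)$ shells are nonempty. On a shell, $\sum_jk_j\le Cnr$. At most $\binom mp$ vectors have $\sum_jk_j\le m$, so
$$\log(2\#\mathcal K(r))\le1+p\log(Cnr/p)\le Cx,\qquad x=\sqrt{pnr}\le nr.$$
Now $\sqrt{rx/n}=r(p/nr)^{1/4}$. Summing over shells and using (4.2), we see that $T_k=o_p(r_k)$ whenever, on every shell,
$$E\max_{\mathcal K(r)}|T_k|\le C\{\sqrt{rx/n}+r(\log n)^{-3/2}\}.\tag{6.2}$$
Below, $\gamma_i$ are independent standard normal multipliers, and $E_\gamma$ is expectation given the data.

*Proof of Lemma 4.4.* First consider $a-f^*=e_k+h$, with $h\in S_k$ and $\|h\|^2\le Cr_k$. Write
$$\rho(e_k+h)=\rho(e_k)+\rho(h)+\chi(e_k,h).$$
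By (I) and Lemma 4.2(c), the bound (6.2) holds for $(P_n-P)\phi_k$ whenever $0\le\phi_k\le We_k^2$. This handles $\rho(e_k)$. Lemma 4.3(a) gives (6.2) for $\rho(h)$.

The function $\chi(e,h)$ vanishes if either argument does. It is $W|h|$-Lipschitz in $e$ and $W|e|$-Lipschitz in $h$. Put $\bar e_k=e_k1\{|e_k|\le D\}$. Under both $P$ and $P_n$, the integral of $W(e_k-\bar e_k)^2$ is at most $Cr_k/D^2+o_p(r_k)$. By Cauchy–Schwarz and Lemma 4.3(b), replacing $e_k$ by $\bar e_k$ in $\chi$ costs at most $Cr_k/D+o_p(r_k)$.

Symmetrize with the $\gamma_i$. On a shell, Gaussian comparison gives
$$E_\gamma\sup_h|P_n\gamma\chi(\bar e_k,h)|\le C\sqrt r\,E_\gamma|P_n\gamma W|\bar e_k|\psi_k|\le C\{r(N/n)\max_iW_i\,P_nWe_k^2\}^{1/2}.$$
The maximum of the right side over the shell has mean at most $Cr(\log n)^{-4}$. As a function of $\gamma$, the supremum is $CD\sqrt{r\Gamma/n}$-Lipschitz. So (II) gives (6.2) for fixed $D$. Letting $D\to\infty$ proves the first assertion for $e_k+h$, and hence in case (B).

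In cases (A) and (C), $\rho$ is $W$-Lipschitz. Contraction and (I), as in Lemma 4.3(c), give
$$E\sup_{q\in Cr\mathcal C}|(P_n-P)\rho(q)|\le Cr(\log n)^{-4}.$$
Fix an integer $D\ge2$. For each $a$, some $T\in\{1,D,\dots,D^{D-1}\}$ satisfies
$$\sum_{T<|\theta_{jt}|\le DT}|\theta_{jt}|/k_j\le Cr_k/D.$$
With $g^0=e_k+h_T$ we have
$$|\rho(a-f^*)-\rho(g^0)-\rho(q_{DT})|\le W|q_T-q_{DT}|+2W|g^0|1\{q_{DT}\ne0\}.$$
Note that $1_{I_{mt}}\le\sum_{|t'-t|\le d}B_{mt'}$ almost everywhere. Lemma 4.3 shows that w.h.p., for both $\mu=P$ and $\mu=P_n$,
$$\mu W|q_T-q_{DT}|\le\frac{Cr_k}D,\qquad\mu W1\{q_{DT}\ne0\}\le\frac{Cr_k}{DT},\qquad\mu W(g^0)^2\le CTr_k.$$
The error thus integrates to at most $Cr_k/\sqrt D$, with $C$ free of $D$. The terms $\rho(g^0)$ and $\rho(q_{DT})$ have already been treated, and we let $D\to\infty$.

Finally, $P_nH(a-f^*)\le4P_n(e_k+h_1)^2+4P_n|q_1|=O_p(r_k)$. ∎

*Proof of Lemma 4.5.* Put $\tilde u_k=\sqrt{2\pi}\,\psi_k^\top P_n\gamma\xi\psi_k$. Given the data, $\tilde u_k$ is Gaussian and its coefficient covariance has norm at most $C\Gamma/n$. Its pointwise variance is at most $C\Gamma\lambda_k/n$. For convex 1-Lipschitz functionals $F_k$, symmetrization and (II) give
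$$E\max_{\mathcal K(r)}F_k(u_k)\le E\max_{\mathcal K(r)}E_\gamma F_k(\tilde u_k)+C\sqrt{x/n}.$$
For any nonrandom functions $h_k$ of $X$, it follows that
$$E\max_{\mathcal K(r)}\|u_k\|\le C\sqrt r,\qquad E\max_{\mathcal K(r)}|Pwu_kh_k|\le C\sqrt{x/n}\,\max_{\mathcal K(r)}\|h_k\|.\tag{6.3}$$

(a) We have $Pwu_k^2=n^{-2}\sum_{i,m}\xi_i\xi_m\psi_k(X_i)^\top\psi_k(X_m)$. The diagonal part is $\operatorname{tr}\hat J_k/n=v_k+o_p(r_k)$.

For the rest we use the standard decoupling argument. The off-diagonal sum is four times the average, over subsets $I$ of the indices, of the sum over $i\in I$ and $m\notin I$. The summands of $u_k$ are centered. So Jensen's inequality bounds the expected maximum of the off-diagonal part by $4E\max|Pwu_ku_k'|$, where $u_k'$ comes from an independent sample. By (6.3), applied given that sample, this is at most $C\sqrt{rx/n}$.

(b) The first term is handled by (6.3) with $h_k=e_k$. For the third, take $F_k(u)=\|(|u|-\eta)_+\|\le\|u^2\|/\eta$. Then $E_\gamma F_k(\tilde u_k)\le C\Gamma\lambda_k/(n\eta)$, so $\sqrt{r_k}F_k(u_k)$ satisfies (6.2).

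For the second, put $a_{jm}=\|e_{jm}\|^2+m/n$. Rosenthal's inequality gives $E(P_n\xi e_{jm})^6\le C(a_{jm}/n)^3$. Hence
$$E(|P_n\xi e_{jm}|-\epsilon a_{jm})_+\le C\epsilon^{-5}n^{-3}a_{jm}^{-2}\le C\epsilon^{-5}/(nm^2).$$
Summing over $j$ and $m$ gives $|P_n\xi e_k|\le C\epsilon r_k+O_p(p/n)$, for every $\epsilon>0$.

(c) Take $d+1$ equally spaced points in each knot interval, and form the product grid. The oscillation of an additive function is the sum of the oscillations of its components. So for $h\in S_k$, $\|h\|_\infty$ is at most $C$ times the maximum of $|h|$ on this grid. There are at most $n^{Cp}$ pairs of a candidate and a grid point. Symmetrization and (II) give $E\max_k\|u_k\|_\infty/\sqrt{v_k}\le C\sqrt{p\log n}$. ∎

*Proof of Lemma 4.6.* We first show that, uniformly for $|\tau|\le2$ and $a\in S_k$ with $\mathcal E^\circ(a)\le Ar_k$,
$$\mathcal E^\circ(a+\tau u_k)=\mathcal E^\circ(a)+\tau\zeta(a)+\tau^2v_k/2+o_p(r_k).\tag{6.4}$$
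Write $g=a-f^*=g^0+q$, where $g^0=e_k+h_1$ and $q=q_1$. Put $y=|g^0|+2|u_k|+|q|^{1/2}$, so that $\|y\|^2=O_p(r_k)$. For $|s|\le2$, the properties of $\rho$ give
$$|\rho'(g+su_k)-w(g^0+su_k)|\le3W\min(y,y^2).$$
Multiply by $u_k$ and integrate in $s$. For each $\eta>0$,
$$|\rho(g+\tau u_k)-\rho(g)-\tau wg^0u_k-\tau^2wu_k^2/2|\le6W\{\eta y^2+y(|u_k|-\eta)_+\}.$$
The $P$-integral of the right side is $\eta O_p(r_k)+o_p(r_k)$. By Lemmas 4.5(b) and 4.3(c),
$$Pwg^0u_k=P_n\xi h_1+o_p(r_k)=\zeta(a)+o_p(r_k).$$
With Lemma 4.5(a), this proves (6.4).

Suppose now that $\mathcal E^\circ(a)=\beta_k^\circ+o_p(r_k)$. Using (6.4) with $\tau=\pm\epsilon$, for arbitrarily small $\epsilon$, shows that $\zeta(a)=o_p(r_k)$. Therefore
$$\mathcal E^\circ(a+u_k)=R^\circ(k)+o_p(r_k).\tag{6.5}$$
Also, Lemma 4.4 and (6.4) with $\tau=-1$ give, on $\mathcal A_k$,
$$\mathcal E_n^\circ(a)=\mathcal E^\circ(a-u_k)-v_k/2+o_p(r_k).\tag{6.6}$$
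Let $s_k$ minimize $\mathcal E^\circ$ over $S_k$. By (6.5), $s_k+u_k$ is interior to $\mathcal A_k$ w.h.p. By (6.6), the value of $\mathcal E_n^\circ$ there and its minimum over $\mathcal A_k$ both equal $\beta_k^\circ-v_k/2+o_p(r_k)$. This is at most $r_k+o_p(r_k)$.

Taking $\tau=-2$ in (6.4) gives $\zeta(a)\le\mathcal E^\circ(a)/2+v_k+o_p(r_k)$. On the boundary of $\mathcal A_k$, therefore,
$$\mathcal E_n^\circ\ge4r_k-v_k-o_p(r_k)\ge2r_k-o_p(r_k).$$
Convexity now proves (a) and (b). For (c), note that $a_k\in\mathcal A_k$ w.h.p. Then (6.6) gives $\mathcal E^\circ(a_k-u_k)=\beta_k^\circ+o_p(r_k)$, and (6.5) applies. ∎

*Proof of Lemma 4.7.* We may assume that the criterion is finite. Put $\hat\xi_i=-\ell_i'(\hat s_k)$ and $\Delta_i=\hat s_{ki}-\hat s_k$. By convexity,
$$\ell_i(\hat s_{ki})-\ell_i(\hat s_k)\ge\delta_i,\qquad\delta_i=-\hat\xi_i\Delta_i(X_i).$$
Let $w_{im}$ be the average of $\ell_m''$ on the segment from $\hat s_k$ to $\hat s_{ki}$. Subtracting the two likelihood equations gives
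$$\sum_{m\ne i}w_{im}\Delta_i(X_m)h(X_m)=-\hat\xi_ih(X_i),\qquad h\in S_k.$$
Take $h=\Delta_i$, and then expand $\sum_{m\ne i} w_{im}(\Delta_i+h)^2(X_m)\ge0$. For every $h\in S_k$ we obtain
$$\delta_i=\sum_{m\ne i}w_{im}\Delta_i(X_m)^2\ge2\hat\xi_ih(X_i)-\sum_{m\ne i}w_{im}h(X_m)^2.\tag{6.7}$$
In particular $CV(k)\ge\mathcal E_n^\circ(\hat s_k)+n^{-1}\sum_i\delta_i$, with $\delta_i\ge0$. If $\hat s_k\notin\mathcal A_k$, Lemma 4.6(a) gives the result. Otherwise, by Lemma 4.6(b), it suffices to prove
$$n^{-1}\sum_i\delta_i\ge v_k-o_p(r_k).\tag{6.8}$$

Fix $D\ge1$ and $\epsilon,\eta\in(0,1/2)$. Put $g=\hat s_k-f^*$, $\kappa=\min(1,|g|)$ and $\mathcal B=\{m:|g(X_m)|>D\}$. Lemma 4.4 gives
$$P_n\kappa^2=O_p(r_k),\qquad\#\mathcal B\le O_p(nr_k)/D.$$
The variable $V=1+\sup_{|t|\le D+1}(\ell''+|\ell'''|)(f^*+t)$ is subexponential. If $\delta_i\le\eta^3$ and $m\notin\mathcal B\cup\{i\}$, then
$$w_{im}\le w_m+V_m(\eta+\kappa_m).\tag{6.9}$$
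When $|\Delta_i(X_m)|\le\eta$, this is the mean value theorem. Otherwise (6.7) gives $w_{im}\le\delta_i/\eta^2\le\eta$.

Let $F=P_nV(\eta+\kappa)\psi_k\psi_k^\top$. Since $\lambda_k\sqrt{r_k}\le Cnr_k\sqrt{N/n}$, we have
$$\operatorname{tr}F\le\{C_D\eta+o_p(1)\}\,nr_k.$$
Consider the vectors that are orthogonal to every $\psi_k(X_m)$ with $m\in\mathcal B$, and to every eigenvector of $F$ with eigenvalue above $\epsilon$. Let $\Pi$ be the orthogonal projection onto them. Its corank is at most $\#\mathcal B+\operatorname{tr}F/\epsilon$. Put $\pi_i=|\Pi\psi_k(X_i)|^2/n$, so that $\pi_i\le C\lambda_k/n$.

In (6.7) take $h=n^{-1}\hat\xi_i\,\psi_k(X_i)^\top\Pi\psi_k$, which vanishes at the points indexed by $\mathcal B$. W.h.p. $\|\hat I_k\|\le1+\epsilon$ for all $k$. So (6.9) gives
$$\delta_i\ge(1-2\epsilon)\hat\xi_i^2\pi_i\tag{6.10}$$
whenever $\delta_i\le\eta^3$. For $i\in\mathcal B$ we have $\pi_i=0$. For other $i$ we have $|\hat\xi_i-\xi_i|\le DV_i\kappa_i$. Thus $\max_i\hat\xi_i^2\pi_i=O_p\{(\log n)^2N/n\}=o_p(1)$, and w.h.p. (6.10) holds also when $\delta_i>\eta^3$. Next,
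$$n^{-1}\sum_i\hat\xi_i^2\pi_i\ge\frac{\operatorname{tr}(\Pi\hat J_k)}n-\frac{CD\lambda_k}nP_n|\xi|V\kappa\ge v_k-\frac Cn\Big(\#\mathcal B+\frac{\operatorname{tr}F}\epsilon\Big)-o_p(r_k).$$
Choosing $\epsilon$ small, $D$ large, and then $\eta$ small proves (6.8).

For $CV^{(1)}$, replace $\delta_i$ by $n^{-1}\hat\xi_i^2\,\psi_k(X_i)^\top\tilde I_k^{-1}\psi_k(X_i)$. This equals
$$\sup_{h\in S_k}\Big\{2\hat\xi_ih(X_i)-\sum_m\ell_m''(\hat s_k)h(X_m)^2\Big\}.$$
The weights $\ell_m''(\hat s_k)$ satisfy (6.9) for all $m\notin\mathcal B$, so the same argument applies. ∎

## References

[1] Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44** 615–631.

[2] Anthony, M., and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge Univ. Press.

[3] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

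[4] Burman, P. (1990). Estimation of generalized additive models. *J. Multivariate Anal.* **32** 230–255.

[5] Chen, Z., Liao, J., Xu, W., and Yang, Y. (2023). Multifold cross-validation model averaging for generalized additive partial linear models. *J. Comput. Graph. Statist.* **32**.

[6] Ding, J., Diao, E., Zhou, J., and Tarokh, V. (2020). On statistical efficiency in learning. arXiv:2012.13307.

[7] Feng, J., and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

[8] Flynn, C. J., Hurvich, C. M., and Simonoff, J. S. (2013). Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. *J. Amer. Statist. Assoc.* **108** 1031–1043.

[9] Johnson, W. B., and Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* **17** 789–808.

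[10] Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[11] Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

[12] Navarro, F., and Saumard, A. (2017). Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. *ESAIM Probab. Statist.* **21** 412–451.

[13] Rad, K. R., Zhou, W., and Maleki, A. (2020). Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770.

[14] Rudelson, M., and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61** 1025–1045.

[15] Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

[16] Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* **68** 45–54.

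[17] Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. *Adv. Neural Inform. Process. Systems* **23**.

[18] Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

[19] Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. Ser. B* **39** 44–47.
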